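# On the Memory Cost of Forgetting in Dynamic-Limited Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic-limited revision operator ranks only some of the possible worlds and may refuse inputs that are false in all of them. We ask what it takes for an agent who ranks boundedly many worlds to stop refusing $k$ sources, each reporting truthfully about a world of its own. Such an agent has to forget worlds, and so violates the second Darwiche–Pearl postulate. For three weakenings of that postulate, we count the bits an epistemic state must hold beyond its belief set and ranking. Fix $k\ge2$ and a sufficiently large constant bound on the number of ranked worlds. Assume that every consistent belief set occurs in some state, and that a tautology never alters newly changed beliefs. Over $n$ atoms, $O(1)$ bits suffice if the agent may choose what to forget. If the least plausible worlds must go first, $(1+o(1))\log_2 n$ bits are necessary and sufficient. If equally plausible worlds must also go together, the cost is $\Theta(n)$ bits. For a single source, no extra memory is needed.

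## 1 Introduction

In the AGM theory (Alchourrón, Gärdenfors and Makinson 1985) and its iterated form (Darwiche and Pearl 1997), an agent ranks all possible worlds and accepts every input. Credibility-limited revision (Hansson et al. 2001; Booth et al. 2012) allows inputs to be refused. Sauerwald, Kern-Isberner and Beierle (2021) go further with *dynamic-limited revision*. Here a state has three components: a belief set, an arbitrary set of worlds that we call its *domain*, and a total preorder on the domain. One of their motives is that ranking exponentially many worlds is too expensive. They also study *inherence-limited* operators, whose domain never changes.

This suggests a question: can a small dynamic domain eventually do as well as the best small static one? Suppose that $k$ sources each report truthfully about one world, and that reports do not reveal their source. An inherence-limited agent whose domain happens to consist of these $k$ worlds accepts every report. We call an agent *$k$-adaptive* if it refuses only finitely often, whatever the $k$ worlds are. To find them with a small domain, it has to forget worlds, and the obvious policy fails.

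**Example 1.** Two sensors report on two rooms, described by the worlds $u$ and $v$. An agent has space for two worlds. It believes a third world $x$ and ranks $x\prec u$. After a refusal, it replaces its least plausible world by a model of the input. So the report "$v$" is refused, and $v$ replaces $u$. If the report is repeated, it is believed and $v$ moves to the top. But the other sensor may now truthfully say "$u$ or $x$", which returns $x$ to the top. Its next report, "$u$", is refused, and $u$ replaces $v$. This can go on for ever.

We show that no better policy exists if the agent's state consists of the three components alone. More precisely, under two postulates, one of which expresses that implausible worlds are forgotten first, no such agent with a bounded domain is 2-adaptive over large signatures. We then determine how much more a state has to contain.

It is known that epistemic states may carry more than their one-step behaviour (Booth and Chandler 2017; Aravanis, Peppas and Williams 2019), and Liberatore (2023) compares the sizes of representations of a preorder. We know of no earlier bounds on the additional information that an iteration postulate forces on an agent with a bounded domain. Work on truth-tracking (Baltag, Gierasimczuk and Smets 2019) concerns a single actual world and does not bound the number of ranked worlds.

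The closest problem outside belief change is paging with request sets (Feuerstein 1998; Chiplunkar and Vishwanathan 2015), where the domain is a cache and a refusal is a fault. The hitting-set algorithms studied there remember past requests and may evict any page. Bounded example memory also appears in inductive inference (Lange and Zeugmann 1996), and Kleinberg et al. (2026) separate sliding windows from freely chosen buffers in language generation. In our setting, an input only says that *one* of its models is worth keeping, and the sources can manipulate the order of forgetting.

Our main contributions, for a constant bound on the domain and $n$ atoms, are:

- A hierarchy of memory costs, $O(1)$, $(1+o(1))\log_2 n$ and $\Theta(n)$, for three weakenings of the second Darwiche–Pearl postulate. Theorem 4 gives the exact assumptions.
- For the middle case, an operator that attains the logarithmic cost and whose worst-case number of refusals is optimal up to a constant factor.

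Section 2 gives the background, and Section 3 states the postulates and the main theorem. Sections 4 and 5 construct operators. Sections 6 and 7 give the lower bounds, and Section 8 concludes. All proofs are in the supplementary material after the references.

## 2 Formal Background

**Propositional Logic.** The signature has $n\ge1$ atoms, $\Omega$ is the set of worlds, and $N=|\Omega|=2^n$. For each $A\subseteq\Omega$ we fix a formula $\varphi_A$ with $\mathrm{Mod}(\varphi_A)=A$, and we often write $A$ for the input $\varphi_A$. Two sets *meet* if they intersect. For a total preorder $\preceq$ on $S\subseteq\Omega$, the set $\min(A,\preceq)$ consists of the minimal elements of $A\cap S$. We write $\log$ for $\log_2$.

**Epistemic States.** An operator is a function $\star$ that maps a state $\Psi\in\mathcal E$ and a formula $\alpha$ to a state $\Psi\star\alpha\in\mathcal E$. The set $\mathcal E$ is part of the operator. Each state has a deductively closed belief set $\mathrm{Bel}(\Psi)$, whose set of models we denote by $K_\Psi$. We assume that all belief sets are consistent. Unless stated otherwise, $\mathcal E$ is also *unbiased*: every non-empty set of worlds is $K_\Psi$ for some $\Psi$.

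**Dynamic-Limited Revision.** All operators in this paper are of the following kind.

**Definition 1** (Sauerwald, Kern-Isberner and Beierle 2021)**.** An operator $\star$ is *dynamic-limited* if each state $\Psi$ has a non-empty domain $S_\Psi\subseteq\Omega$ and a total preorder $\preceq_\Psi$ on $S_\Psi$ such that:

- if $K_\Psi$ meets $S_\Psi$, then $\min(S_\Psi,\preceq_\Psi)=K_\Psi\cap S_\Psi$ (*faithfulness*);
- $K_{\Psi\star\alpha}=\min(\mathrm{Mod}(\alpha),\preceq_\Psi)$ if $\mathrm{Mod}(\alpha)$ meets $S_\Psi$, and $K_{\Psi\star\alpha}=K_\Psi$ otherwise.

Credibility-limited operators are the special case where always $K_\Psi\subseteq S_\Psi$.

The *scope* of $\Psi$ consists of the formulas $\alpha$ with $\alpha\in\mathrm{Bel}(\Psi\star\alpha)$. These are *accepted*, and all others are *refused*. Thus $\alpha$ is refused exactly when $\mathrm{Mod}(\alpha)$ neither meets $S_\Psi$ nor includes $K_\Psi$.

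A formula is *reasonable* in $\Psi$ if it is consistent and all its models lie in $S_\Psi$. Sauerwald et al. define this notion syntactically and give this description in their Proposition 19. We use only the description.

## 3 Adaptivity and Principles of Forgetting

**Definition 2.** A sequence of formulas is *$k$-coherent* if some set of at most $k$ worlds contains a model of each of them. An operator is *$k$-adaptive* if, from every state, iterated revision by any infinite $k$-coherent sequence produces only finitely many refusals.

Since the initial state is arbitrary, a $k$-adaptive agent also recovers from finitely many false reports or changes of the sources.

**Definition 3.** The *width* of an operator is the maximum of $|S_\Psi|$. The *profile* of $\Psi$ is $(K_\Psi,S_\Psi,\preceq_\Psi)$. The *multiplicity* $\rho$ is the largest number of states that share a profile, or $\infty$ if there is no finite bound. The *hidden memory* is $\log\rho$.

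Hidden memory zero means that a state is nothing more than its three components. With $n$ hidden bits, the agent can secretly store a whole world. We measure only the information in a state, not the cost of computing $\star$.

**Weakening the Second Postulate.** Recall the following postulate of Darwiche and Pearl.

**(DP2)** If $\beta\models\neg\alpha$, then $\mathrm{Bel}(\Psi\star\alpha\star\beta)=\mathrm{Bel}(\Psi\star\beta)$.

In effect, it forbids dropping countermodels of $\alpha$ from the domain. Booth et al. (2012) and Sauerwald et al. (2021) restrict it by conditions on the *prior* state, and their versions say nothing when $\alpha$ is refused. To regulate forgetting, we restrict it by conditions on the *posterior* state.

**(RDP2)** If $\beta\models\neg\alpha$ and $\beta$ is reasonable in $\Psi\star\alpha$, then $\mathrm{Bel}(\Psi\star\alpha\star\beta)=\mathrm{Bel}(\Psi\star\beta)$.

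**(IDP2)** If $\beta\models\neg\alpha$ and $\mathrm{Bel}(\Psi\star\alpha\star\beta)\ne\mathrm{Bel}(\Psi\star\alpha)$, then $\mathrm{Bel}(\Psi\star\beta)\subseteq\mathrm{Bel}(\Psi\star\alpha\star\beta)$.

**(EDP2)** If $\beta\models\neg\alpha$ and $\mathrm{Bel}(\Psi\star\alpha\star\beta)\ne\mathrm{Bel}(\Psi\star\alpha)$, then $\mathrm{Bel}(\Psi\star\beta)=\mathrm{Bel}(\Psi\star\alpha\star\beta)$.

The letters stand for *reasonable*, *inclusion* and *equality*. (DP2) implies all three, and (EDP2) implies (IDP2).

Roughly, (RDP2) preserves the order of the surviving countermodels of $\alpha$, but lets the agent choose which survive. Under (IDP2), a countermodel survives only if the strictly more plausible countermodels do. Under (EDP2), the equally plausible ones must survive too. These readings ignore boundary cases in which an input leaves the beliefs unchanged. The proofs use the postulates as stated.

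**Further Principles.** We use two more postulates.

**(ST)** If $\mathrm{Bel}(\Psi\star\alpha)\ne\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi\star\alpha\star\top)=\mathrm{Bel}(\Psi\star\alpha)$.

**(COM)** If $\alpha$ is consistent and refused in $\Psi$, then it is accepted in $\Psi\star\alpha$.

By *stability* (ST), worlds are not dropped from the domain at the moment they come to be believed. Every credibility-limited operator satisfies it. (COM) is the change-of-mind postulate of Sauerwald et al., restricted to consistent inputs.

**Theorem 4.** *Fix $k\ge2$, let $r=\lceil2(k+1)(1+\ln(k+1))\rceil$, and fix $m\ge(k+1)r$. For a postulate $P$, let $h_P(n)$ be the least hidden memory of a $k$-adaptive operator over $n$ atoms that has an unbiased set of states, has width at most $m$, and satisfies $P$ and (ST). Then, as $n\to\infty$:*

*(a) $h_{\mathrm{RDP2}}(n)=O(1)$;*

*(b) $\log n-\log\log n-O(1)\le h_{\mathrm{IDP2}}(n)\le\log n+O(1)$;*

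*(c) $h_{\mathrm{EDP2}}(n)=\Theta(n)$;*

*(d) for (DP2), no such operator exists once $2^n>m$.*

*The implied constants depend only on $k$ and $m$. The upper bounds are attained by operators that also satisfy (COM).*

So an agent that forgets by plausibility needs about as much hidden memory as it takes to name one atom. If it may not break ties, it needs a constant fraction of what it takes to name a world.

## 4 Constructing Adaptive Operators

Our operators revise lexicographically (Nayak 1994) within the domain, and change the domain only after a refusal. We describe that change separately.

**Definition 5.** A *controller* has a finite non-empty set of configurations $c$, each with a non-empty set $D(c)\subseteq\Omega$. Given $c$, an enumeration of $D(c)$, and a non-empty set $A$ disjoint from $D(c)$, it returns a configuration $c'$ such that $D(c')\subseteq D(c)\cup A$ and $D(c')$ meets $A$. The set $D(c)\cap D(c')$ is *retained*.

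The controller is *$k$-convergent* if, whatever the enumerations, it has no infinite run whose sets $A$ are all met by one set of at most $k$ worlds.

A controller induces an operator. Its states are the triples $(K,c,\preceq)$, where $K\neq\emptyset$ and $\preceq$ is a total preorder on $D(c)$ that is faithful to $K$. Fix a linear order $<$ on $\Omega$. An input with model set $A$ is treated as follows.

1. If $A$ meets $D(c)$, then $K$ becomes $\min(A,\preceq)$ and $c$ is kept. The worlds in $A\cap D(c)$ become strictly more plausible than the others, and the order within each of the two parts is kept.
2. Otherwise, if $A=\emptyset$ or $K\subseteq A$, the state is kept.
3. Otherwise $K$ is kept, and the controller makes a transition on $A$. It receives $D(c)$ enumerated from most to least plausible, with ties broken by $<$. Retained worlds keep their order. New worlds in $K$ go to the top, tied with each other and with any retained worlds in $K$. The other new worlds go to the bottom, ordered by $<$.

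**Lemma 6.** *The operator induced by a $k$-convergent controller is dynamic-limited and $k$-adaptive, and satisfies (ST), (COM) and (RDP2). Its multiplicity is at most the largest number of configurations with the same set $D(c)$. It satisfies (IDP2) if the retained set is always an initial segment of the enumeration, and (EDP2) if the retained set is always $\emptyset$ or $D(c)$.*

The first controller uses identification by enumeration (Gold 1967), keeping a complete guess in hidden memory.

**Proposition 7.** *For $1\le k\le N$ there is a $k$-adaptive operator of width $k$ and hidden memory at most $(k-1)n$ that satisfies (EDP2), (RDP2), (ST) and (COM).*

In particular, a single source requires no hidden memory. The second controller keeps the digits of a counter in the domain, and hides only which world is which digit.

**Proposition 8.** *For $k\ge1$ there is a $k$-adaptive operator of width at most $2k+1$ and multiplicity at most $(2k+2)^{2k+1}$ that satisfies (RDP2), (ST) and (COM).*

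## 5 Forgetting by Plausibility

The counter must be able to discard any of its digits. If the least plausible worlds go first, the sources can decide which digit is lost. We therefore need a search whose position can almost be recovered from *any* sufficiently large part of the domain. Encoding information through stored items is an idea familiar from implicit data structures (Yao 1981; Fiat and Naor 1993).

In this section $k\ge1$, $q=k+1$, $r=\lceil2q(1+\ln q)\rceil$ and $N>r$. Consider a rooted tree whose leaves are the $k$-element subsets of $\Omega$. The *cell* $C_x$ of a node $x$ is the union of the leaves in its subtree.

**Lemma 9.** *There is such a tree in which every inner node has between $2$ and $q$ children, and every set of $r$ worlds is included in the cells of at most $2qn$ nodes.*

Fix this tree and order the children of each node. List the non-root nodes in preorder, and read the list cyclically. Let $\mathrm{nxt}(x)$ be the first node after $x$ that is not in the subtree of $x$, and let $\mathrm{par}(x)$ be the parent of $x$.

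The *tree controller* has the configurations $(x,j,D)$ where $x$ is a non-root node, $0\le j\le k$, and
$$r+1\le|D|\le r+1+j(r-1),\qquad |D\setminus C_{\mathrm{par}(x)}|\le1.\tag{1}$$
The set of worlds of this configuration is $D$. On a set $A$, the controller takes two steps.

**Step 1.** If $j<k$ and $A$ meets $C_x$, put $(y,i,I)=(x,j,D)$. Otherwise let $y$ be the first of $\mathrm{nxt}(x),\mathrm{nxt}^2(x),\dots$ whose cell meets $A$, let $i=0$, and let $I$ consist of the first $r+1$ worlds of the enumeration.

**Step 2.** Let $B=A\cap C_y$. If $|B|<r$, return $(y,i+1,I\cup B)$. Otherwise return $(z,0,D')$, where $z$ is the first child of $y$, and $D'$ consists of the first world of the enumeration and the $r$ $<$-least worlds of $B$.

Each input helps in one of two ways. If it has few models in the cell, the agent keeps them all, and so catches a source world if the cell is the right one. If it has many, they serve as an address for the cell, and the search descends.

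**Theorem 10.** *The tree controller induces a $k$-adaptive operator that satisfies (IDP2), (RDP2), (ST) and (COM). Its width is at most $qr$ and its multiplicity is at most $2(r+1)q^3n$. From any state, it refuses fewer than $2q\binom Nk$ members of any $k$-coherent sequence.*

The number of refusals is exponential in $n$. No amount of hidden memory improves it by more than a constant factor, as the usual paging adversary shows.

**Proposition 11.** *If $k\le m<N$, every operator of width at most $m$ refuses at least $\binom Nk/\binom mk-1$ members of some $k$-coherent sequence, from some state.*

The tree controller always retains a most plausible world. Hence the states with $K_\Psi\cap S_\Psi\ne\emptyset$ form an unbiased set that is closed under revision. On this set, accepted inputs leave the scope unchanged and act exactly as lexicographic revision on the domain.

## 6 A Logarithmic Lower Bound

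The lower bounds apply to arbitrary operators, not only to those induced by controllers. In particular, the domain may change after accepted inputs, and (COM) is not assumed.

For an operator of width at most $m$, call $\Psi$ *confined to* $X$ if $K_\Psi\cup S_\Psi\subseteq X$ and $|K_\Psi|\le m$. The next lemma shows that the sources can drive the agent into a set of their choice, using inputs that are true in almost all of that set.

**Lemma 12.** *Let $\star$ be 1-adaptive of width at most $m$ and satisfy (IDP2) and (ST). Let $|X|>m$ and $K_\Psi\not\subseteq X$. Then there is a set $Z\subseteq X$ with $|Z|\le m$, and a finite sequence of inputs $A$ with $X\setminus Z\subseteq A\subseteq X$ that leads from $\Psi$ to a state confined to $X$.*

Only $O(\rho)$ states are confined to a given set of $m+1$ worlds. By driving the agent into such a set, one source can therefore destroy most of what the agent has learnt about the other.

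**Theorem 13.** *Let $\star$ be 2-adaptive, of width at most $m$ and finite multiplicity $\rho$, and satisfy (IDP2) and (ST). The set of states need not be unbiased. Put $F(s)=\rho\,m^ms^{2m}$ and $M=mF(m+1)+1$. Then*
$$2^n\le M+mF(M)^M.$$
*In particular, $\rho=\Omega(n/\log n)$ for fixed $m$.*

**Corollary 14.** *A 2-adaptive operator that satisfies (IDP2) and (ST), and whose states are determined by their profiles, has width $\Omega(\log n/\log\log n)$.*

## 7 Respecting Ties

Call $\Psi$ *ignorant* if $K_\Psi=\Omega$. Such states exist because $\mathcal E$ is unbiased. By faithfulness, all worlds in the domain of an ignorant state are tied, so (EDP2) leaves only two ways to forget.

**Lemma 15.** *Let $\star$ be 1-adaptive and satisfy (EDP2). Let $\Psi$ be ignorant, and let $A\ne\emptyset$ be disjoint from $S_\Psi$. Repeating the input $A$ leads, after one or more refusals, to a first state $\Psi[A]$ whose domain meets $A$. This state is ignorant, and either $S_\Psi\subsetneq S_{\Psi[A]}$ or $S_{\Psi[A]}\subseteq A$. Under (DP2), the first alternative holds.*

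**Proposition 16.** *Every 1-adaptive operator on an unbiased set of states that satisfies (DP2) has width $2^n$.*

Under (EDP2) the agent can still discard its whole domain. We show that, with too little hidden memory, it can be brought into a state where it cannot afford to do so on any of $m$ successive inputs. The domain then overflows.

**Theorem 17.** *For fixed $m$, every 2-adaptive operator of width at most $m$ on an unbiased set of states that satisfies (EDP2) has hidden memory at least $n/(m^3+m)-O(1)$.*

Unbiasedness matters here. The operator of Theorem 10 can be restricted to the states where $\preceq_\Psi$ is linear and $K_\Psi$ is its top world. There it is credibility-limited. It also satisfies (EDP2), because inclusion between complete consistent belief sets is equality. For such fully opinionated agents, Theorems 10 and 13 therefore give the cost $(1+o(1))\log n$ under (EDP2) as well.

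Theorem 4 now follows, since $k$-adaptivity implies adaptivity for fewer sources. Part (a) is Proposition 8. Part (b) combines Theorems 10 and 13, part (c) combines Proposition 7 and Theorem 17, and part (d) is Proposition 16.

## 8 Summary and Future Work

A domain whose size is independent of the signature can adapt to any fixed number of sources. From two sources on, the memory this takes depends on how much of (DP2) is kept: it is constant, logarithmic or linear in the number of atoms under our three weakenings. In the last two cases, under the assumptions of Theorem 4, the three components of dynamic-limited revision cannot be the whole epistemic state.

Several questions remain. The bounds in Theorem 4(b) differ by $\log\log n+O(1)$ bits, and we do not know whether (ST) is needed for the lower one. For operators without hidden memory, we have no upper bound on the width that matches Corollary 14. Finally, the tree of Lemma 9 is obtained probabilistically, and an explicit construction would be of interest.

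## Supplementary Material: Proofs

### Proof of Lemma 6

All three cases of the construction preserve faithfulness and change the beliefs as Definition 1 requires. For Case 3, note that the retained worlds in $K$, if there are any, already form the top level of the retained set. Every pair $K,c$ admits a faithful preorder, so the set of states is unbiased. States with the same profile differ only in $c$, which gives the bound on the multiplicity.

A consistent input is refused exactly in Case 3, and only this case changes the configuration. So the refusals along a $k$-coherent sequence form a run of the controller, and there are finitely many. (COM) holds because the new domain meets $A$. The beliefs change only in Case 1, where the new $K$ is the top level of the new order. This gives (ST).

Now let $\beta\models\neg\alpha$, $\Psi'=\Psi\star\alpha$ and $I=S_\Psi\cap S_{\Psi'}$. In Cases 1 and 2 we have $I=S_\Psi$. In all cases the two preorders agree on $I$, and $\mathrm{Mod}(\beta)\cap S_{\Psi'}=\mathrm{Mod}(\beta)\cap I$. If $\beta$ is reasonable in $\Psi'$, then $\emptyset\ne\mathrm{Mod}(\beta)\subseteq I$, which gives (RDP2).

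If $\beta$ changes the beliefs of $\Psi'$, then $\mathrm{Mod}(\beta)$ meets $I$, and
$$K_{\Psi'\star\beta}=\min(\mathrm{Mod}(\beta)\cap I,\preceq_\Psi).$$
An initial segment $I$ contains every world strictly more plausible than one of its members. In that case the displayed set is included in $K_{\Psi\star\beta}$, which gives (IDP2). If $I\in\{\emptyset,S_\Psi\}$, then $I=S_\Psi$, so the two sets are equal. This gives (EDP2). ∎

### Proof of Proposition 7

Order the $k$-element sets of worlds cyclically. The configurations are the pairs $(T,D)$ with $|T|=k$ and $\emptyset\ne D\subseteq T$. If $A$ meets $T$, return $(T,D\cup(A\cap T))$. Otherwise return $(T',A\cap T')$, where $T'$ is the next $k$-set that meets $A$.

Suppose a $k$-set $T^*$ meets all sets of a run. Then the first component never passes or leaves $T^*$. Every transition advances this component or enlarges $D$, so the run is finite. The retained set is $D$ or $\emptyset$, and at most $N^{k-1}$ sets $T$ include a given $D$. Apply Lemma 6. ∎

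### Proof of Proposition 8

Extend $<$ by $-\infty$ and $+\infty$. A configuration consists of a world $e$ and, for $1\le j\le k$, entries $a_j\in\Omega\cup\{-\infty\}$ and $b_j\in\Omega\cup\{+\infty\}$ with $a_j<b_j$. Its set $D$ consists of the worlds among these $2k+1$ entries. This gives the bounds on width and multiplicity.

On a set $A$, the controller does the following.

1. Set $e$ to the least world of $A$. Replace each $b_j$ by the least element of $\{b_j\}\cup\{\omega\in A:\omega>a_j\}$.
2. Let $\ell$ be least with $b_\ell\ne+\infty$, or $\ell=k+1$ if there is no such index. Call $\ell$ the *level* of the transition.
3. Set $a_i=-\infty$ for all $i<\ell$. If $\ell\le k$, replace $(a_\ell,b_\ell)$ by $(b_\ell,+\infty)$.

A *$j$-round* is a stretch of a run that begins just after a transition of level greater than $j$ and ends with the next such transition. Transitions of level at most $k$ increase $(a_k,\dots,a_1)$ lexicographically, so every infinite run contains a $k$-round. By Lemma 6, it suffices to show that no set of at most $j$ worlds meets all sets read in a $j$-round.

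This is clear for $j=0$. Let $j\ge1$, suppose that $T$ is such a set, and take $t\in T$. The $j$-round splits into $(j-1)$-rounds. In each of them $b_j$ starts at $+\infty$, and $a_j$ is unchanged until the last transition. In the first of them, $a_j=-\infty$.

By induction, $T\setminus\{t\}$ does not meet all sets of a $(j-1)$-round. So in each of these rounds, some set contains $t$. The sets read are disjoint from $D$, so $t\ne a_j$ in each round.

If $a_j<t$ in one of the rounds, then $b_j\le t$ after item 1 of its last transition. That transition therefore has level exactly $j$. Hence the $j$-round continues with another $(j-1)$-round, in which $a_j\le t$, and so $a_j<t$. It follows that the $j$-round never ends, a contradiction. ∎

### Proof of Lemma 9

Let $Q=2qn$ and $[q]=\{1,\dots,q\}$. For each word $x$ over $[q]$ of length less than $Q$, choose independently a uniformly random map $g_x:\Omega\to[q]$. Put
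$$G_\varepsilon=\Omega,\qquad G_{xi}=\{\omega\in G_x:g_x(\omega)\ne i\}.$$

Let $\mathcal F$ be a prefix-closed set of $Q+1$ words, and let $d_x$ be the number of children of $x$ in $\mathcal F$. Then $\sum_x d_x=Q$. A given world lies in $G_x$ for all $x\in\mathcal F$ with probability $\prod_x(1-d_x/q)\le e^{-Q/q}$. These events are independent for different worlds.

The set $\mathcal F$ is determined by recording, for each of its first $Q$ words in breadth-first order, which children are present. So there are at most $\binom{qQ}{Q}\le(eq)^Q$ choices of $\mathcal F$. Since $\ln(eq)\le r/(2q)$, the probability that some $r$ worlds lie in all sets $G_x$ of some $\mathcal F$ is at most
$$N^r(eq)^Qe^{-rQ/q}\le N^re^{-rQ/(2q)}=(2/e)^{rn}<1.$$
Fix maps for which this does not happen. The words $x$ for which $G_x$ includes a given $r$-set form a prefix-closed set, so there are at most $Q$ of them. In particular, $|G_x|<r$ for every word $x$ of length $Q$.

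For each $k$-set $T$, choose a word $x(T)$ of length $Q$ with $T\subseteq G_{x(T)}$. This is possible because each $g_x$ omits a value on $T$. Take the tree of all prefixes of the chosen words. Replace each of its leaves $x$ by a binary tree whose leaves are the sets $T$ with $x(T)=x$.

The nodes of these binary trees have cells of size less than $r$. Every other node $x$ has $C_x\subseteq G_x$. Finally, suppress all nodes with only one child. This does not change the cells of the remaining nodes. ∎

### Proof of Theorem 10

*The controller is well defined.* The parent of $\mathrm{nxt}(x)$ is a proper ancestor of $x$, so $C_{\mathrm{par}(x)}\subseteq C_{\mathrm{par}(\mathrm{nxt}(x))}$. Iterating $\mathrm{nxt}$ eventually runs through all children of the root, and their cells cover $\Omega$. Hence the node $y$ in Step 1 exists, $B\ne\emptyset$, and $|I\setminus C_{\mathrm{par}(y)}|\le1$. If $|B|\ge r$, then $|C_y|>k$, so $y$ has a child. Both outcomes of Step 2 therefore satisfy (1). The retained set is always a non-empty initial segment of the enumeration.

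*Width and multiplicity.* By (1), $|D|\le r+1+k(r-1)\le qr$. Given $D$, fix $r+1$ of its worlds. The cell of $\mathrm{par}(x)$ contains at least $r$ of them. By Lemma 9, this leaves at most $(r+1)\cdot2qn$ possibilities for $\mathrm{par}(x)$. For each, there are at most $q$ choices of $x$ and $q$ choices of $j$.

*Convergence.* Consider a run whose sets are all met by $T$, where we may assume $|T|=k$. Call a node *live* if its subtree contains the leaf $T$. The cell of a live node includes $T$, and so meets every set of the run. Call $(x,j,D)$ *sound* if $x$ is not live or $|D\cap T|\ge j$.

A transition is a *stay* if it takes the first alternative in both steps, and a *move* otherwise. A stay increases $j$, so at most $k$ stays occur in a row.

Every move produces a sound configuration. Indeed, either the new counter is $0$, or it is $1$ and the new domain includes $A\cap C_y$, which meets $T$ if $y$ is live. Stays preserve soundness, because at a live node they add a world of $A\cap T$, and $A$ is disjoint from $D$.

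Now consider a move from a sound configuration. If $x$ is live, then $j<k$: otherwise $T\subseteq D$, and $A$ could not meet $T$. So at a live node Step 1 takes the first alternative. The second alternative skips further nodes only if their cells miss $A$. Hence $\mathrm{nxt}$ is never applied to a live node, and so it never leaves or jumps over the leaf $T$. A descent in Step 2 goes from an inner node to the next node of the list. Thus the move strictly decreases the distance along the cyclic list from the current node to $T$.

Let $V<2\binom Nk$ be the number of nodes. The list has $V-1$ entries, so at most $V-2$ moves follow the first move. The run therefore has at most $(V-1)+kV<2q\binom Nk$ transitions. These correspond to the refusals, and Lemma 6 gives the remaining claims. ∎

### Proof of Proposition 11

Start in a state with $K_\Psi=\Omega$, and always give the complement of the current domain as input. Each input is refused. A $k$-set fails to meet an input only if it is included in the corresponding domain. So $\ell$ inputs exclude at most $\ell\binom mk$ of the $k$-sets, and the sequence is $k$-coherent whenever $\ell<\binom Nk/\binom mk$. ∎

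### Proof of Lemma 12

We define states $\Psi_i$, with profiles $(K_i,S_i,\preceq_i)$, and sets $P_i\subseteq X$. Let $\Psi_0=\Psi$ and $P_0=\emptyset$. As long as $\Psi_i$ is not confined to $X$, put
$$A_i=X\setminus P_i,\qquad\Psi_{i+1}=\Psi_i\star A_i.$$
Let $P_{i+1}=P_i\cup K_{i+1}$ if $A_i$ meets $S_i$, and $P_{i+1}=P_i$ otherwise.

If $P_i=\emptyset$, then $K_i=K_\Psi\not\subseteq X$. If $P_i\ne\emptyset$, then $K_i\subseteq P_i$ and $|K_i|\le m$. In both cases $K_i\not\subseteq A_i$. So if $A_i$ misses $S_i$, it is refused. If it meets $S_i$, the beliefs change and $P_{i+1}\supsetneq P_i$.

We claim that whenever $\Psi_i$ is not confined to $X$,
$$P_i\subseteq S_i,\quad\text{and}\quad p\prec_i x\ \text{ for all }p\in P_i,\ x\in S_i\setminus X.\tag{2}$$
This is trivial if $P_i=\emptyset$. Assume (2) for $i$, and suppose that $\Psi_{i+1}$ is not confined to $X$ and $P_{i+1}\ne\emptyset$. Then $K_{i+1}\subseteq X$ and $|K_{i+1}|\le m$, so $S_{i+1}\setminus X$ is non-empty. Take any $x$ in this set and any $p\in P_{i+1}$.

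- Suppose $p\notin P_i$. Then $p\in K_{i+1}$, and the beliefs have just changed. By (ST), $K_{i+1}=\min(S_{i+1},\preceq_{i+1})$. Hence $p\in S_{i+1}$ and $p\prec_{i+1}x$.
- Suppose $p\in P_i$. The set $\{p,x\}$ is disjoint from $A_i$, and $K_{\Psi_i\star\{p,x\}}=\{p\}$ by (2). By (IDP2), $K_{\Psi_{i+1}\star\{p,x\}}$ equals $K_{i+1}$ or is included in $\{p\}$. In neither case does it contain $x$. Since $x\in S_{i+1}$, this set is $\min(\{p,x\},\preceq_{i+1})$. Again $p\in S_{i+1}$ and $p\prec_{i+1}x$.

This proves (2). In particular, $|P_i|\le m$ and $A_i\ne\emptyset$ as long as the construction continues. If it never stopped, $P_i$ would become constant, and one consistent input would be refused for ever. This contradicts 1-adaptivity. So there is a first $\ell\ge1$ such that $\Psi_\ell$ is confined to $X$. Take $Z=P_{\ell-1}$. ∎

### Proof of Theorem 13

A set of $s$ worlds has at most $s^m$ non-empty subsets of size at most $m$, and each of these carries at most $m^m$ total preorders. So at most $F(s)$ states are confined to it.

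Suppose that $N>M+mF(M)^M$. Take any state, and a set $Y$ of $M$ worlds that omits one of its models. By Lemma 12, some state is confined to $Y$.

Let $u\notin Y$ and $v\in Y$. Call a finite sequence of revisions a *$(u,v)$-path* if every input meets $\{u,v\}$ and at least one is refused. There is a state $\Delta(u,v)$ confined to $Y$ from which no $(u,v)$-path leads to a state confined to $Y$. Otherwise we could concatenate such paths for ever, contradicting 2-adaptivity.

There are at most $F(M)^M$ possible functions $v\mapsto\Delta(u,v)$, and more than $mF(M)^M$ worlds $u\notin Y$. Hence there is a set $W$ of $m+1$ worlds outside $Y$ that all have the same function. Write it as $v\mapsto\Delta(v)$.

For every state $\Gamma$ confined to $W$, apply Lemma 12 to $\Gamma$ and $Y$. This gives a set $Z_\Gamma$ and a sequence of inputs that leads from $\Gamma$ to a state confined to $Y$. Together, the sets $Z_\Gamma$ contain at most $mF(m+1)<M$ worlds. Choose $v\in Y$ outside all of them.

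Now apply Lemma 12 to $\Delta(v)$ and $W$. This gives a set $Z$ and a sequence that leads to some state $\Gamma$ confined to $W$. Choose $u\in W\setminus Z$. All inputs of this sequence contain $u$. The sequence is non-empty, and its first input is refused because it is disjoint from $Y$. Continue with the sequence chosen for $\Gamma$, all of whose inputs contain $v$. The result is a $(u,v)$-path from $\Delta(v)=\Delta(u,v)$ to a state confined to $Y$, a contradiction.

For fixed $m$ we have $M=O(\rho)$ and $\log F(M)=O(\log(2\rho))$. Thus $n=O(\rho\log(2\rho))$, which gives $\rho=\Omega(n/\log n)$. ∎

### Proof of Corollary 14

For $\rho=1$, both $M$ and $\log F(M)$ are at most $(m+1)^{O(m)}$. Theorem 13 gives $n\le(m+1)^{O(m)}$, and hence $m=\Omega(\log n/\log\log n)$. ∎

### Proof of Lemma 15 and Proposition 16

Since $A$ misses $S_\Psi$ and $A\ne\Omega$, it is refused. So $\Psi'=\Psi\star A$ is ignorant. Let $\beta=\neg\varphi_A$. In both states all worlds of the domain are tied, so $K_{\Psi\star\beta}=S_\Psi\ne\Omega$.

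If $S_{\Psi'}\not\subseteq A$, then $K_{\Psi'\star\beta}=S_{\Psi'}\setminus A\ne\Omega$, and (EDP2) gives $S_{\Psi'}\setminus A=S_\Psi$. If $S_{\Psi'}\subseteq A$, then $K_{\Psi'\star\beta}=\Omega$, which is impossible under (DP2).

Consequently, repeating $A$ leaves the domain equal to $S_\Psi$ until it first meets $A$. By 1-adaptivity this happens after finitely many refusals. The two cases above, applied to the last of them, give the two alternatives of Lemma 15.

Under (DP2), start from an ignorant state and repeatedly pass from $\Psi$ to $\Psi[\Omega\setminus S_\Psi]$. The domain grows strictly until it is $\Omega$. This proves Proposition 16. ∎

### Proof of Theorem 17

We may assume that $\rho$ is finite. Put
$$R=1+\rho(m+1)^{m^2},\qquad M=m(2R)^m+1,\qquad L=(m+1)\rho M^m.$$
We show that $N<M+L^m$. The right-hand side is $O(\rho^{m^3+m})$, so this proves the theorem.

Suppose that $N\ge M+L^m$, and fix a set $Y$ of $M$ worlds. All states in this proof are ignorant. The profile of such a state is determined by its domain, so at most $\rho|X|^m$ of them have their domain inside a given set $X$. A *step* leads from $\Psi$ to $\Psi[A]$, as in Lemma 15.

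**Returning to $Y$.** Start from a state $\Phi$. As long as the current domain $S$ is not included in $Y$, take the step with $A=Y\setminus S$. This set is non-empty because $M>m$. Every step except the last strictly enlarges the domain, so we reach a state $\Phi^Y$ whose domain lies in $Y$.

Let $Z(\Phi)$ be the intersection of $Y$ with the domain just before the last step, or $\emptyset$ if no step is taken. Then $|Z(\Phi)|\le m$, and every input used includes $Y\setminus Z(\Phi)$.

**Guarding.** A *pairing* is a map $\pi:U\to Y$ with $\emptyset\ne U\subseteq\Omega\setminus Y$. A *$\pi$-step* is a step whose input meets $\{u,\pi(u)\}$ for every $u\in U$. A state *guards* $\pi$ if no non-empty sequence of $\pi$-steps leads from it to a state whose domain lies in $U$.

Every step contains a refusal, so by 2-adaptivity there is no infinite sequence of $\pi$-steps. By returning to states with domain in $U$ for as long as possible, we obtain:

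> (G) From every state $\Psi$, a possibly empty sequence of $\pi$-steps leads to a state that guards $\pi$, and that either is $\Psi$ or has its domain in $U$.

**Blocks.** A *$0$-block* is a singleton outside $Y$. A *$(j+1)$-block* is a union of $m+1$ specified, pairwise disjoint $j$-blocks, its *constituents*. The *parts* of a block are the block itself and, recursively, the parts of its constituents.

A state *secures* a pairing $\pi$ on a block if it guards the restriction of $\pi$ to every part. A $\pi$-step is also a step for each restriction of $\pi$. So $\pi$-steps preserve the guarding of every restriction, and hence preserve securing.

**Claim 1.** *If $\Psi$ secures a pairing on a $j$-block $U$ that is disjoint from $S_\Psi$, then $|S_\Psi|\le m-j-1$.*

Let $\pi$ be the pairing and $\Psi'=\Psi[U]$. This is a $\pi$-step, so $S_{\Psi'}\not\subseteq U$. Lemma 15 gives $|S_\Psi|<|S_{\Psi'}|\le m$, which settles the case $j=0$. If $j>0$, one of the $m+1$ constituents of $U$ is disjoint from $S_{\Psi'}$, and $\Psi'$ secures the restriction of $\pi$ to it. By induction $|S_{\Psi'}|\le m-j$, and the claim follows.

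For $-1\le j\le m-1$, put $p_j=m(2R)^{m-1-j}$. Then $p_{-1}=M-1$, and $R(p_j+m)\le p_{j-1}$ for $j\ge0$. Say that a state *serves* a $j$-block $U$ if, for every $Z\subseteq Y$ with $|Z|\le p_j$, it secures some pairing $U\to Y\setminus Z$.

**Claim 2.** *For $0\le j\le m-1$, some state $\Psi_j$ with domain in $Y$ serves $L^{m-1-j}$ pairwise disjoint $j$-blocks.*

Let $\Psi_{-1}$ be any ignorant state, and proceed by induction on $j$. First we find $L^{m-j}/(m+1)$ pairwise disjoint $j$-blocks $U$ with the following property:

> (H) For every $Z\subseteq Y$ with $|Z|\le p_{j-1}$, there is a pairing $U\to Y\setminus Z$ whose restrictions to all proper parts of $U$ are guarded by $\Psi_{j-1}$.

For $j=0$, take singletons outside $Y$. There are enough of them, they have no proper parts, and $Y\setminus Z\ne\emptyset$. For $j>0$, split the $L^{m-j}$ blocks served by $\Psi_{j-1}$ into groups of $m+1$. For a given $Z$, combine the pairings of the members of a group.

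Fix one of these blocks $U$. Let $\mathcal G$ consist of $\Psi_{j-1}$ and all ignorant states with domain in $U$. Since $|U|\le(m+1)^m$, we have $|\mathcal G|\le R$. We show that $\Phi^Y$ serves $U$ for some $\Phi\in\mathcal G$.

Suppose not. Then each $\Phi\in\mathcal G$ has a set $Z'_\Phi\subseteq Y$ of size at most $p_j$ such that $\Phi^Y$ secures no pairing $U\to Y\setminus Z'_\Phi$. The set
$$Z=\bigcup_{\Phi\in\mathcal G}\bigl(Z'_\Phi\cup Z(\Phi)\bigr)$$
has at most $R(p_j+m)\le p_{j-1}$ elements. Take a pairing $\pi:U\to Y\setminus Z$ as in (H).

By (G), $\pi$-steps lead from $\Psi_{j-1}$ to some $\Phi\in\mathcal G$ that guards $\pi$. This state still guards the restrictions to the proper parts, so it secures $\pi$. The values of $\pi$ avoid $Z(\Phi)$, so the steps from $\Phi$ to $\Phi^Y$ are $\pi$-steps. Hence $\Phi^Y$ secures $\pi$. But the values of $\pi$ also avoid $Z'_\Phi$, a contradiction.

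So each of our blocks is served by a state with domain in $Y$. There are at most $\rho M^m$ such states. One of them therefore serves at least
$$\frac{L^{m-j}}{(m+1)\rho M^m}=L^{m-1-j}$$
of the blocks. This proves Claim 2.

Finally, take $j=m-1$ and $Z=\emptyset$. The state $\Psi_{m-1}$ secures a pairing on an $(m-1)$-block. This block lies outside $Y$, so it is disjoint from the domain of $\Psi_{m-1}$. By Claim 1 that domain is empty, which contradicts Definition 1. ∎
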